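\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\HH}{\mathscr H}
\newcommand{\K}{\mathscr K}
\newcommand{\cc}{\mathbf c}
\newcommand{\tx}{\tilde x}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Partial Information Differential Games for Nondegenerate\\ Mean-Field SDEs with Measurable Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-zero sum games of mean-field stochastic differential equations with partial information, in any dimension. The drift and the running costs may contain bounded controlled terms that are only measurable in the state. The diffusion coefficient is bounded, Lipschitz in the state, and uniformly nondegenerate in one component of the noise. The diffusion coefficient and the irregular terms, including the controls that enter them, may depend on that component only with a positive delay. The dependence on the mean is regular, and all bounds are uniform in the controls. We first prove strong well-posedness and construct the adjoint process. We then obtain the maximum principle for Nash equilibrium points in three forms. The variational form holds for convex control domains and coefficients regular in the control. Pontryagin's form holds for arbitrary domains when the player does not control the diffusion. Peng's form holds for arbitrary domains and controlled diffusion when no coefficient or control depends on the nondegenerate noise. We close with a linear quadratic game with dry friction and with an example showing that the delay cannot be removed.
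\end{abstract}

\section{Introduction}

We consider stochastic differential games in which the state solves a stochastic differential equation (SDE) of mean-field type and each player acts on a sub-filtration of the full information. Xiao and Zhang \cite{XZ} proved a maximum principle for the Nash equilibrium points of such games. They assume convex control domains and coefficients with Lipschitz first derivatives. This excludes friction, threshold penalties, and drifts that switch at a level chosen by a player. For such models the usual adjoint equation has no meaning, and the state equation may have no solution.

Convexity of the control domain can be dropped when the coefficients are twice differentiable in the state. This was shown by Peng \cite{Peng}, by Buckdahn, Djehiche and Li \cite{BDL} and Buckdahn, Li and Ma \cite{BLM} for mean-field systems, and by Spille and Stannat \cite{SS} in the presence of common noise. For partial information games, see the account in Cui, Nie and Wang \cite{CNW}. Less is known for irregular coefficients. Bahlali, Djehiche and Mezerdi \cite{BDM} treated Lipschitz coefficients with uncontrolled diffusion. The closest work to ours is that of Menoukeu-Pamen and Tangpi \cite{MT}. There the state is scalar, the noise is additive, and the drift is a regular controlled term plus a bounded measurable term that does not contain the control. Jump models with singular drifts are studied in \cite{KBMS}. Bensoussan \cite{Ben} and Zhou \cite{Zhou} obtained maximum principles through the equation for the conditional density. Their approach requires a part of the noise on which the controls never depend.

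Here we remove from the theorem of \cite{XZ} all differentiability in the state. The drift and the running costs may be discontinuous jointly in the state and the controls. The dimension is arbitrary, and the diffusion may depend on the state, its mean and both controls. Regularity is supplied by the players' lack of information: a nondegenerate part of the noise must reach the controls in the diffusion and in the irregular terms with a delay, however small. When those terms are uncontrolled, as in \cite{MT}, the information is unrestricted. We also treat non-convex control domains, without a second adjoint equation. To our knowledge the result is new even for one player and no mean field. In exchange we need a bounded nondegenerate diffusion and bounds uniform in the controls, so the degenerate smooth case of \cite{XZ} is not contained in our theorem.

The proof adapts the transformation of Zvonkin \cite{Zv} and Veretennikov \cite{Ver}. Backward stochastic partial differential equations were used for this purpose by Duboscq and R\'eveillac \cite{DR} and Zhao \cite{Zhao}, for random drifts that are Malliavin differentiable. An equilibrium control need not have this regularity. We replace it by estimates of conditional densities, obtained by the method of Nash \cite{Nash}.

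Section 2 formulates the game. Section 3 constructs the state and adjoint processes and proves the maximum principle. Section 4 contains the examples, and Section 5 concludes.

\section{Formulation of Problem}

Fix $T>0$. Let $w=(w_1,w_2)$ be a Brownian motion in $\R^{d_1+d_2}$ with scalar components $w^j$. The case $d_1=0$ is allowed. Let $\F_t$, $\F^{w_1}_t$, $\F^{w_2}_t$ be the augmented natural filtrations, and put $\E_t=\E[\,\cdot\,|\F_t]$. The transpose is denoted by $*$, and repeated indices $j,\alpha,\beta$ are summed.

Player $i$ $(i=1,2)$ has a filtration $\G^i_t\subseteq\F_t$ satisfying the usual conditions, and a nonempty Borel set $U_i\subseteq\R^{r_i}$. The admissible set $\mathscr U_i$ consists of the $\G^i$-progressive $U_i$-valued processes. With $v=(v_1,v_2)$, the state in $\R^n$ and the costs are
\begin{align}
dx(t)&=f(t,x(t),\E x(t),v(t))\,dt+\sigma(t,x(t),\E x(t),v(t))\,dw(t),\qquad x(0)=x_0,\label{state}\\
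J_i(v_1,v_2)&=\E\Big[\int_0^Tl_i(t,x(t),\E x(t),v(t))\,dt+\varphi_i(x(T),\E x(T))\Big].\label{cost}
\end{align}
Here $\sigma=(\sigma_1,\sigma_2)$ is split like $w$ and has columns $\sigma^j$. Solutions of \eqref{state} are continuous adapted processes with $\E\sup_t|x(t)|^2<\infty$. We write $\tx$ for the mean variable and suppose that
\[
f=f^\circ+b,\qquad l_i=l_i^\circ+g_i,\qquad \varphi_i=\varphi_i^\circ+\psi_i .
\]
We call $f^\circ,l_i^\circ,\varphi_i^\circ$ the \emph{regular parts} and $b,g_i,\psi_i,\sigma$ the \emph{rough parts}. All are jointly measurable and $\F$-progressive ($\F_T$-measurable for terminal costs). The bounds and Lipschitz constants below are uniform in all remaining variables, including $\omega$ and $v$.

\begin{itemize}
\item[(A1)] The regular parts are bounded at $(x,\tx)=0$ and have Lipschitz gradients in $(x,\tx)$. The gradient of $f^\circ$ is bounded. Those of $l_i^\circ$ and $\varphi_i^\circ$ are bounded by $C(1+|x|+|\tx|)$.
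\item[(A2)] The rough parts are bounded and differentiable in $\tx$, and their $\tx$-derivatives are bounded and Lipschitz in $\tx$. The maps $\sigma,\sigma_{\tx},\psi_i,\psi_{i\tx}$ are Lipschitz in $x$. Moreover $\sigma_2\sigma_2^*\ge\lambda I$ for some $\lambda>0$.
\item[(A3)] There is $\delta>0$ with the following property. For every admissible pair $v$, the rough parts evaluated at $v(t)$ are progressive for the filtration
\[
\HH_t=\F^{w_1}_t\vee\F^{w_2}_{(t-\delta)^+},
\]
and $\psi_i$ is $\HH_T$-measurable.
\end{itemize}

No continuity of $b$ or $g_i$ in $(x,v)$ is assumed. For deterministic rough parts, (A3) holds whenever $\G^i_t\subseteq\HH_t$ for each player whose control enters them. This includes delayed information $\F_{(t-\delta)^+}$ and the information $\F^{w_1}_t$ of the example in \cite{XZ}. A player who acts only through the regular parts may have any filtration.

We shall see that \eqref{state} is well posed. A pair $(u_1,u_2)\in\mathscr U_1\times\mathscr U_2$ is a \emph{Nash equilibrium point} if
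\[
J_1(u_1,u_2)\le J_1(v_1,u_2),\qquad J_2(u_1,u_2)\le J_2(u_1,v_2)\qquad\text{for all }v_i\in\mathscr U_i .
\]

\section{Nash Equilibrium Point}

Unless indicated otherwise, positive constants $C,c_0$ depend only on $T,\delta,x_0$, the dimensions and the constants in (A1) and (A2). In particular, they never depend on $x$-derivatives of $b$ or $g_i$. A random field is \emph{smooth} if it has bounded $x$-derivatives of all orders. We put
\[
\mu(dx)=(1+|x|^2)^{-n}dx,\qquad \K^s_t=\F_s\vee\F^{w_1}_t\quad(t\ge s).
\]
Then $\HH_t\subseteq\K^s_t$ for $s\le t\le s+\delta$, and the increments of $w_2$ after time $s$ are independent of $\K^s_T$.

\subsection{Preliminary Estimates}

In this subsection the controls and a deterministic mean have been substituted, and the index $i$ is dropped. Thus $b(t,x)$, $g(t,x)$, $\sigma(t,x)$ are bounded $\HH$-progressive fields, $\sigma$ is Lipschitz, and $\sigma_2\sigma_2^*\ge\lambda I$. Put $a=\sigma\sigma^*$. For smooth $b$, let $X^{s,y}$ solve
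\[
dX=b(t,X)\,dt+\sigma(t,X)\,dw,\qquad X(s)=y.
\]
A \emph{trajectory} is a process with $x(0)=x_0$ and $dx=\theta\,dt+\sigma(t,x)\,dw$, where $\sigma$ is any such field and $\theta$ is $\F$-progressive with $|\theta|\le C(1+|x|)$. Every solution of \eqref{state} is a trajectory. Since $\sigma$ is bounded, Gronwall's inequality gives
\begin{equation}\label{gauss}
\E\exp\big(c_0\sup\nolimits_t|x(t)|^2\big)\le C .
\end{equation}

Fix a sufficiently small constant $h_0\le\delta\wedge1$. Let $h\le h_0$, and let $\Upsilon\ge0$ be a $\K^s_T$-measurable random functional of a path on $[s,s+h]$. For every trajectory and every $r\ge2$,
\begin{equation}\label{gir}
\E_s\Upsilon(x)\le Ce^{Ch|x(s)|^2/r}\big(\E_s\Upsilon(X^{s,x(s)})^r\big)^{1/r}.
\end{equation}
To see this, shift $w_2$ on $[s,s+h]$ by $\int\sigma_2^*(\sigma_2\sigma_2^*)^{-1}(\theta-b)\,dt$. By \eqref{gauss} and Novikov's criterion, the shifted noise is a Brownian motion under a measure $\mathbb Q$. Here $d\PP/d\mathbb Q=\mathcal E(M)$ for a $\mathbb Q$-martingale $M$ with $\langle M\rangle\le C\int_s^{s+h}(1+|x|^2)\,dt$. The shift affects neither $\Upsilon$ nor the fields $b,\sigma$ on this interval. So the joint law of $(w|_{[0,s]},w_1,x)$ under $\mathbb Q$ is that of $(w|_{[0,s]},w_1,X^{s,x(s)})$ under $\PP$. With $r'=r/(r-1)$, H\"older's inequality gives
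\[
\E^{\mathbb Q}_s\mathcal E(M)^{r'}\le\big(\E_s^{\mathbb Q}e^{6\langle M\rangle}\big)^{1/r}\le Ce^{Ch|x(s)|^2/r}.
\]
A second application of H\"older's inequality gives \eqref{gir}.

We use two standard results from the $L^2$ theory of stochastic parabolic equations. Both are applied conditionally on $\F_s$.

\begin{itemize}
\item[(F1)] (\cite{Roz,Kun}) Let $b,\sigma$ be smooth and $\K^s$-progressive. Start $X$ at time $s$ from $y+\epsilon\zeta$, where $y$ is $\F_s$-measurable and $\zeta$ is independent of $w$, with a smooth compactly supported density. Then $X(t)$ has a conditional density $\rho_t$ given $\K^s_T$. It is a continuous process with finite moments in every polynomially weighted Sobolev space, and
\[
d\rho=\big[\tfrac12\partial_{\alpha\beta}(a^{\alpha\beta}\rho)-\dv(b\rho)\big]dt-\sum_{j\le d_1}\dv(\sigma^j\rho)\,dw^j .
\]
\item[(F2)] (\cite{DM}) Let $V\subset W\subset V'$ be a Gelfand triple of separable Hilbert spaces. Let $\mathcal L:V\to V'$ and $\mathcal M^j:W\to V'$, $j\le d_1$, be uniformly bounded $\K^s$-progressive linear operators with
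\[
2\langle\mathcal L\phi,\phi\rangle+\sum_j\|\mathcal M^{j*}\phi\|_W^2\le-c_0\|\phi\|_V^2+C\|\phi\|_W^2 .
\]
For square integrable $\K^s$-progressive $F$, the equation $-dG=(\mathcal LG+\mathcal M^j\Xi_j+F)\,dt-\Xi_j\,dw^j$, $G(s_1)=0$, has a unique $\K^s$-adapted solution, and
\[
\E\sup_t\|G\|_W^2+\E\int\big(\|G\|_V^2+\|\Xi\|_W^2\big)dt\le C\,\E\int\|F\|_{V'}^2\,dt .
\]
\end{itemize}

Part (a) of the next lemma is a first-moment analogue of an estimate of Davie \cite{Davie}.

\begin{lemma}\label{density}
Let $s<s_1\le s+h_0$ and $X=X^{s,y}$.

(a) Let $b,\sigma$ be smooth and $y\in\R^n$. Let $F$ be a bounded $\K^s_T$-measurable field, $C^1$ in $x$, with $|\nabla F|\le\kappa(t)(1+|x|)^n$ for some $\kappa\in L^2(dt\,d\PP)$. Then
\[
\Big|\E_s\int_s^{s_1}\nabla F(t,X(t))\,dt\Big|\le C\sqrt{s_1-s}\,\|F\|_\infty .
\]

(b) Let $b=0$, let $y$ be $\F_s$-measurable, and let $0<\eta\le s_1-s$. There is a $\K^s_T$-measurable $R\ge1$ with $\E\log R\le C_\eta$ such that, for each $t\in[s+\eta,s_1]$, the conditional law of $X(t)$ given $\K^s_T$ is at most $R\,dx$.
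\end{lemma}

\begin{proof}
We start in the setting of (F1), conditionally on $\F_s$. The norms in this proof refer to Lebesgue measure.

(a) Let $\epsilon^2\le h\le s_1-s$ and $\varpi(x)=(1+|x-y|^2/h)^n$, so that $|\nabla\varpi|\le Ch^{-1/2}\varpi$. Put $Y=\E\|\varpi\rho\|_2^2$ and $D=\E\|\varpi\nabla\rho\|_2^2$. In It\^o's formula for $\|\varpi\rho\|_2^2$, the terms quadratic in $\nabla\rho$ add up to $-\|\varpi\sigma_2^*\nabla\rho\|_2^2$. The other terms involve only $b,\sigma,\sigma_x$ and $\nabla\varpi$. Hence
\[
Y'+\tfrac\lambda2D\le CY/h .
\]
On $[s,s+h]$ we have $\E\|\varpi\rho\|_1^2\le\E\varpi(X)^2\le C$. Nash's inequality
\[
\|\phi\|_2^{2+4/n}\le C\|\nabla\phi\|_2^2\,\|\phi\|_1^{4/n}
\]
and H\"older's inequality give $Y^{1+2/n}\le C(D+Y/h)$. Thus $Y'\le-c_0Y^{1+2/n}+CY/h$, and so $Y(t)\le C(t-s)^{-n/2}$. It follows that $\int_{s+h/2}^{s+h}D\,dt\le Ch^{-n/2}$. Since $\|\nabla\rho\|_1\le Ch^{n/4}\|\varpi\nabla\rho\|_2$, integration by parts yields
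\[
\Big|\E\int_{s+h/2}^{s+h}\nabla F(t,X(t))\,dt\Big|\le\|F\|_\infty\,\E\int_{s+h/2}^{s+h}\|\nabla\rho\|_1\,dt\le C\sqrt h\,\|F\|_\infty .
\]
Let $\epsilon\to0$, and then sum over $h=2^{-\ell}(s_1-s)$, $\ell\ge0$.

(b) For $p=2^\ell\ge2$, the same computation without a weight gives
\[
d\|\rho\|_p^p\le\big(Cp^2\|\rho\|_p^p-\tfrac\lambda2\|\nabla\rho^{p/2}\|_2^2\big)dt-(p-1)\sum_{j\le d_1}\Big(\int\rho^p\dv\sigma^j\,dx\Big)dw^j .
\]
Put $y_\ell=\log\|\rho\|_{2^\ell}$, so that $y_0=0$. By Nash's inequality for $\rho^{p/2}$,
\[
dy_\ell\le\Big(Cp-\frac{c_0}p\,e^{\frac{2p}n(y_\ell-y_{\ell-1})}\Big)dt+dM_\ell ,
\]
where $M_\ell$ is a martingale with $d\langle M_\ell\rangle\le C\,dt$, uniformly in $\ell$. Set
\[
\tau_\ell=\eta4^{-\ell},\qquad S_\ell=\sup_{[s+\tau_1+\dots+\tau_\ell,\;s_1]}y_\ell,\qquad o_\ell=Cp\tau_\ell+\sup_{|t-t'|\le\tau_\ell}|M_\ell(t)-M_\ell(t')| .
\]
Kolmogorov's criterion gives $\E o_\ell\le C2^{-\ell/2}$.

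Fix $t$ in the interval defining $S_\ell$. On $[t-\tau_\ell,t]$, subtract from $y_\ell$ the integral of $Cp\,dt+dM_\ell$ and call the result $z$. Then $|z-y_\ell|\le o_\ell$, and the positive function $\exp(-\frac{2p}n(z-o_\ell-S_{\ell-1}))$ has derivative at least $2c_0/n$. Its value at $t$ is therefore at least $2c_0\tau_\ell/n$, which gives
\[
S_\ell\le S_{\ell-1}+2o_\ell+\frac n{2p}\log^+\frac C{\tau_\ell}.
\]
Summing over $\ell$, we get $\sup_{[s+\eta,s_1]}\|\rho_t\|_\infty\le R$ with $R\ge1$ and $\E\log R\le C_\eta$.

Finally, mollify $\sigma$ and let $\epsilon\to0$ along a sequence for which the solutions converge almost surely. Take for $R$ the lower limit of the corresponding bounds. Testing against nonnegative functions in $C_c(\R^n)$ and using Fatou's lemma proves (b).
\end{proof}

\begin{lemma}\label{comp}
Let $s<s_0\le s_1\le s+h_0$. Let $\pi$ be Lebesgue measure on $[s_0,s_1]$ or a Dirac mass in this interval. For $\K^s_T$-measurable fields put $\|F\|^2=\E\iint|F|^2\,d\mu\,d\pi$.

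(a) As $\|F\|\to0$, $\int|F(t,x(t))|^2\pi(dt)\to0$ in probability, uniformly over trajectories $x$.

(b) Let $x^m,x$ be trajectories with $\sup_t|x^m-x|\to0$ in probability. If $\|F\|<\infty$ and $\|F^m-F\|\to0$, then $F^m(\cdot,x^m)\to F(\cdot,x)$ in $L^2(\pi)$ in probability.
\end{lemma}

\begin{proof}
By \eqref{gauss} and \eqref{gir} with $b=0$, it suffices to prove (a) for the driftless process $X=X^{s,x(s)}$. On the event $\{R\le N,\ \sup|X|\le N\}$, the integral has expectation at most $N(1+N^2)^n\|F\|^2$. The complement has uniformly small probability for large $N$. This proves (a). Assertion (b) is clear when $F^m=F$ is Lipschitz in $x$. Such fields are dense, so (a) gives the general case.
\end{proof}

In particular, if uniformly bounded $\HH$-progressive fields $F^m$ converge to $F$ in measure, then $F^m(t,x^m(t))\to F(t,x(t))$ in every $L^p(dt\,d\PP)$, $p<\infty$, on the whole of $[0,T]$. The lemma also shows that the almost everywhere derivatives $\sigma_x$ and $\psi_x$ can be evaluated along a trajectory.

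We next construct a field that absorbs $b_x$ and $g_x$. Put $\bar b=(b,g)\in\R^{n+1}$. Let $D\bar b$ be the square matrix with columns $\partial_1\bar b,\dots,\partial_n\bar b,0$. Take an interval $[s_0,s_1]$ of length $h<h_0$ and put $s=(s_1-h_0)^+$. In the filtration $\K^s$, consider the equation for $(n+1)\times(n+1)$ matrices
\begin{equation}\label{bspde}
-dG=\big[\tfrac12a^{\alpha\beta}\partial_{\alpha\beta}G+b\cdot\nabla G+\sigma^j\cdot\nabla\Xi_j+(I+G)D\bar b\big]dt-\Xi_j\,dw^j,\qquad G(s_1)=0,
\end{equation}
where $\Xi_j=0$ for $j>d_1$. Products are read in divergence form. In particular,
\begin{equation}\label{product}
(I+G)\partial_\alpha\bar b=\partial_\alpha\big((I+G)\bar b\big)-(\partial_\alpha G)\bar b .
\end{equation}
Put $\Gamma_j=\Xi_j+\sigma^j\cdot\nabla G$. Nondegeneracy of $\sigma_2$ gives $|\nabla G|\le C|\Gamma|$.

\begin{lemma}\label{corrector}
(a) Equation \eqref{bspde} has a unique solution in the sense of (F2), with $V=H^1(\mu)$ and $W=L^2(\mu)$. If $\bar b,\sigma,\sigma_x$ converge in measure, with common constants, then the solutions converge in the norm of (F2).

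(b) If $\bar b,\sigma$ are smooth and $h$ is below a constant, then for $t\in[s_0,s_1]$ and $y\in\R^n$,
\begin{equation}\label{bmo}
|G(t,y)|^2+\E_t\int_t^{s_1}|\Gamma(\tau,X^{t,y}(\tau))|^2\,d\tau\le Ch .
\end{equation}
\end{lemma}

\begin{proof}
(a) The measure $\mu$ is finite and its density has bounded logarithmic gradient. By \eqref{product}, the operators and the free term $D\bar b\in V'$ are bounded in terms of the suprema of $\bar b,\sigma,\sigma_x$. The left side of the coercivity inequality is at most $-\|\sigma_2^*\nabla\phi\|_W^2+C\|\phi\|_W\|\phi\|_V$. So (F2) applies. The difference between the $m$-th solution and the limiting one solves the $m$-th equation with free term
\[
(\mathcal L_m-\mathcal L)G+(\mathcal M^j_m-\mathcal M^j)\Xi_j+D(\bar b^m-\bar b).
\]
This tends to zero in $L^2(dt\,d\PP;V')$ by dominated convergence.

(b) Applying (F2) to difference quotients shows that $G$ and $\Xi$ take values in every $H^N(\mu)$. By Sobolev embedding they are $C^\infty$ in $x$, with the growth required in Lemma \ref{density}(a). Along $X=X^{t,y}$, the It\^o--Wentzell formula gives
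\begin{equation}\label{along}
-dG(\tau,X)=(I+G)D\bar b(\tau,X)\,d\tau-\Gamma_j(\tau,X)\,dw^j .
\end{equation}
Let $\gamma_0^2$ and $\gamma_1^2$ be the essential suprema over $(\omega,t,y)$ of the two terms in \eqref{bmo}. They are finite, because \eqref{along} is a linear backward SDE with bounded coefficients.

Take $\E_t$ in \eqref{along}, and use \eqref{product} and Lemma \ref{density}(a) with initial time $t$. This gives
\[
\gamma_0\le C\sqrt h\,(1+\gamma_0+\gamma_1).
\]
Let $Q^\alpha$ be the $\alpha$-th column of $(I+G)^*G$. It\^o's formula for $|G|^2$ gives
\[
\E_t\int_t^{s_1}|\Gamma|^2d\tau\le2\E_t\int_t^{s_1}\big(\partial_\alpha\langle Q^\alpha,\bar b\rangle-\langle\partial_\alpha Q^\alpha,\bar b\rangle\big)d\tau .
\]
By Lemma \ref{density}(a) again, $\gamma_1^2\le C\sqrt h\,(1+\gamma_0)(\gamma_0+\gamma_1)$. For small $h$ the first inequality reads $\gamma_0\le C\sqrt h(1+\gamma_1)$. The second then becomes $\gamma_1^2\le C(h+\sqrt h\,\gamma_1+\sqrt h\,\gamma_1^2)$. Hence $\gamma_0+\gamma_1\le C\sqrt h$.
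\end{proof}

\subsection{Variational and Adjoint Equations}

By \emph{data} we mean a tuple $\cc=(f^\circ,b,\sigma,l^\circ,g,\varphi^\circ,\psi)$ of fields in $(t,x,\tx)$, without controls, satisfying (A1)--(A3). An admissible pair and a choice of player determine data. We write $J(\cc)$ for the cost. Data are \emph{smooth} if the rough parts and their $\tx$-derivatives are smooth.

We write $\cc^m\to\cc$ if the constants are common, $\sigma^m\to\sigma$ uniformly, and for each $\tx$ the following converge in measure: all parts, their $\tx$-derivatives, and the $x$-derivatives of all parts other than $b,g$. The measure is $d\PP\,dt\,d\mu$, or $d\PP\,d\mu$ for terminal costs. By the Lipschitz bounds, the convergence is locally uniform in $\tx$, and in $(x,\tx)$ for the regular parts. Mollifying the rough parts in $x$ gives smooth data converging to $\cc$, with $\lambda/2$ in place of $\lambda$.

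For smooth data the state equation is well posed. Along its solution, introduce the variational equations
\begin{equation}\label{var}
d\Phi=f_x\Phi\,dt+\sigma^j_x\Phi\,dw^j,\quad\Phi(0)=I,\qquad\Lambda(t)=\int_0^tg_x\Phi\,d\tau,\qquad Z=\begin{pmatrix}\Phi&0\\\Lambda&1\end{pmatrix}.
\end{equation}

\begin{lemma}\label{moments}
For smooth data and $p<\infty$, $\E\sup_t(|Z|^p+|Z^{-1}|^p)\le C_p$. Moreover $Z(\eta)\to I$ in probability as $\eta\to0$, uniformly over smooth data with common constants.
\end{lemma}

\begin{proof}
Let $A$ and $B_j$ be $f^\circ_x$ and $\sigma^j_x$, bordered by a zero row and column. Then $dZ=(A+D\bar b)Z\,dt+B_jZ\,dw^j$. Divide $[0,T]$ into intervals of equal length $h$, so small that $|G|\le1/2$. On each of them put $\Theta=(I+G(t,x(t)))Z$. In the It\^o--Wentzell formula the terms containing $D\bar b$ cancel, and
\begin{equation}\label{theta}
d\Theta=\Big\{\big[f^\circ\!\cdot\!\nabla G+(I+G)A+\Gamma_jB_j\big]dt+\big[\Gamma_j+(I+G)B_j\big]dw^j\Big\}(I+G)^{-1}\Theta .
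\end{equation}
At a partition point, $|\Theta|$ and $|\Theta^{-1}|$ change by a factor of at most $2$. It\^o's formula for $\log|\Theta^{\pm1}|$ therefore gives
\[
|Z(t)^{\pm1}|\le C_h\exp\Big(M^\pm(t)+C\int_0^t\big(|\Gamma|^2+|\Gamma||x|\big)d\tau\Big),
\]
where $M^\pm$ are local martingales with $d\langle M^\pm\rangle\le C(1+|\Gamma|^2)\,dt$. By \eqref{gauss} and Young's inequality, it suffices to bound $\E\exp(N\int_0^T|\Gamma|^2dt)$ for a given $N=N(p)$ and a suitable $h$.

Let $\Upsilon_\ell=\exp(N\int|\Gamma|^2dt)$, with the integral taken over the $\ell$-th interval $[t_\ell,t_{\ell+1}]$. By \eqref{bmo} and Khasminskii's lemma, $\E_{t_\ell}\Upsilon_\ell(X^{t_\ell,x(t_\ell)})^{2r}\le2$ once $2rNCh\le1/2$. Then \eqref{gir} gives
\[
\E_{t_\ell}\Upsilon_\ell(x)^2\le Ce^{Ch|x(t_\ell)|^2/r}.
\]
The product $\prod_\ell(\Upsilon_\ell^2/\E_{t_\ell}\Upsilon_\ell^2)$ has mean one. By the Cauchy--Schwarz inequality,
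\[
\E\prod_\ell\Upsilon_\ell\le\Big(\E\prod_\ell\E_{t_\ell}\Upsilon_\ell^2\Big)^{1/2}\le C_h\big(\E e^{CT\sup|x|^2/r}\big)^{1/2}.
\]
Choose $r$ large enough for \eqref{gauss}, and then choose $h$. This proves the moment bound.

For the last assertion use the single interval $[0,\eta]$. There $|G|\le C\sqrt\eta$, and $\int_0^\eta|\Gamma|^2dt\to0$ in probability, uniformly, by \eqref{bmo} and \eqref{gir}. The claim follows from \eqref{theta}.
\end{proof}

\begin{lemma}\label{wellposed}
For all data the state equation has a unique solution. There is a unique way, up to modification, to extend $Z$ from smooth data to all data so that $\cc^m\to\cc$ implies
\[
\E\sup_t|x^m-x|^p\to0,\qquad\E|Z^m(t)^{\pm1}-Z(t)^{\pm1}|^p\to0\qquad(t\le T,\ p<\infty).
\]
Moreover $\sup_t\E|Z(t)^{\pm1}|^p\le C_p$ and $J(\cc^m)\to J(\cc)$.
\end{lemma}

\begin{proof}
\emph{Step 1: stability.} Let $\cc,\cc'$ be smooth, with $\sigma'-\sigma$ so small that $\cc^\vartheta=\cc+\vartheta(\cc'-\cc)$ is uniformly nondegenerate for $0\le\vartheta\le1$. Write $\Delta$ for differences of coefficients. The derivative $Y=\partial_\vartheta x^\vartheta$ satisfies
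\[
Y(t)=\Phi(t)\int_0^t\Phi^{-1}\big[(\xi^0-\sigma^j_x\xi^j)\,d\tau+\xi^jdw^j\big],\qquad\xi^0=\Delta f+f_{\tx}\E Y,\quad\xi^j=\Delta\sigma^j+\sigma^j_{\tx}\E Y,
\]
with all terms taken for $\cc^\vartheta$. Lemma \ref{moments} and the H\"older, Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{stab}
\big(\E\sup_t|x'-x|^2\big)^2\le C\sup_\vartheta\E\int_0^T\big(|\Delta f|+|\Delta\sigma|\big)^4(t,x^\vartheta,\E x^\vartheta)\,dt .
\end{equation}

\emph{Step 2: existence.} Let $\cc^m\to\cc$ with $\cc^m$ smooth. By \eqref{stab}, Lemma \ref{comp}(a) and \eqref{gauss}, $x^m$ converges uniformly in every $L^p$ to some $x$. The stochastic integrals converge and the drifts are bounded by $C(1+|x^m|)$, so $x$ is a trajectory. By Lemma \ref{comp}(b), its drift is $f(t,x,\E x)$ and the costs converge.

\emph{Step 3: uniqueness.} Let $x,x'$ be two solutions and let $b^m$ be mollifications of $b$. Put $e^m(t)=(b-b^m)(t,x(t),\E x(t))$, and define $e'^m$ likewise from $x'$. These processes are uniformly bounded and tend to zero in $L^4$ by Lemma \ref{comp}. The process $x$ solves the Lipschitz equation with regular drift $f^\circ+e^m$, rough drift $b^m$ and diffusion $\sigma$. The same holds for $x'$ with $e'^m$. Apply \eqref{stab} to these two equations with $\sigma$ mollified, and remove that mollification while keeping $m$ fixed. We obtain
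\[
\big(\E\sup_t|x'-x|^2\big)^2\le C\,\E\int_0^T|e^m-e'^m|^4dt\longrightarrow0 .
\]

\emph{Step 4: convergence of $Z$.} Let $\cc^m\to\cc$ be smooth again. Take a short interval $[s_0,s_1]$ with $s_0>0$, so that $s=(s_1-h_0)^+<s_0$. By Lemmas \ref{corrector}(a) and \ref{comp}(b), $G^m(t,x^m(t))$ converges in probability for each $t$, and $\Gamma^m(\cdot,x^m)$ and $\nabla G^m(\cdot,x^m)$ converge in $L^2(s_0,s_1)$ in probability. The bounded processes $A^m,B^m_j$ converge in measure. So the drift coefficient in \eqref{theta} converges in $L^1(s_0,s_1)$ and the diffusion coefficient in $L^2(s_0,s_1)$, in probability. By stability of linear SDEs, $Z^m(t)Z^m(s_0)^{-1}$ converges in probability.

Multiplying over intervals, $Z^m(t)Z^m(\eta)^{-1}$ converges for $0<\eta\le t$. By Lemma \ref{moments}, $Z^m(t)$ and its inverse are then Cauchy in every $L^p$. Interlacing two sequences shows that the limit depends only on $\cc$. We take a progressive version of it. Convergence for non-smooth $\cc^m$ follows by a diagonal argument.
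\end{proof}

Step 4 also describes $Z$ without approximation. On every short interval with $s_0>0$, the process $(I+G)Z$ solves \eqref{theta}, and neither \eqref{bspde} nor \eqref{theta} needs a pointwise derivative of $b$ or $g$.

Define the \emph{Hamiltonian} $H=\langle q,f\rangle+\langle k^j,\sigma^j\rangle+l$, where the matrix $k=(k_1,k_2)$ with columns $k^j$ is split like $\sigma$. The \emph{adjoint equation} is
\begin{equation}\label{adj}
\left\{\begin{aligned}
-d(\Phi^*q+\Lambda^*)&=\Phi^*\big(l^\circ_x+\E H_{\tx}\big)^*dt-\Phi^*\big(k^j+\sigma_x^{j*}q\big)dw^j,\\
q(T)&=(\varphi_x+\E\varphi_{\tx})^*,
\end{aligned}\right.
\end{equation}
with coefficients evaluated along $(x,\E x)$. For smooth data, It\^o's formula shows that it is equivalent to $-dq=(H_x+\E H_{\tx})^*dt-k\,dw$, the adjoint equation of \cite{XZ}.

\begin{lemma}\label{adjoint}
(a) Equation \eqref{adj} has a unique solution for which $\bar q=\Phi^*q+\Lambda^*$ and $\bar k^j=\Phi^*(k^j+\sigma^{j*}_xq)$ are square integrable. In $L^{3/2}(dt\,d\PP)$, the pair $(q,k)$ is bounded by $C$ and depends continuously on the data.

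(b) If $\cc^\vartheta=\cc+\vartheta(\cc'-\cc)$ is uniformly nondegenerate for $0\le\vartheta\le1$, then
\begin{equation}\label{increment}
J(\cc')-J(\cc)=\int_0^1\E\Big[\int_0^T\big(\langle q^\vartheta,\Delta f\rangle+\langle k^\vartheta,\Delta\sigma\rangle+\Delta l\big)dt+\Delta\varphi\Big]d\vartheta,
\end{equation}
where the differences are evaluated along $(x^\vartheta,\E x^\vartheta)$.

(c) Let $\cc^\varepsilon\to\cc$ as $\varepsilon\downarrow0$, with a common terminal cost and $|\cc^\varepsilon-\cc-\varepsilon\dot\cc|\le C\varepsilon^2$. Suppose the rough parts of $\dot\cc$ are bounded and continuous in $\tx$, and its regular parts are continuous in $(x,\tx)$ with uniformly quadratic growth. Then
\begin{equation}\label{deriv}
\lim_{\varepsilon\downarrow0}\frac{J(\cc^\varepsilon)-J(\cc)}\varepsilon=\E\int_0^T\big(\langle q,\dot f\rangle+\langle k,\dot\sigma\rangle+\dot l\,\big)(t,x,\E x)\,dt .
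\end{equation}
\end{lemma}

\begin{proof}
(a) Since $f_{\tx},\sigma_{\tx},\sigma_x$ are bounded, Lemma \ref{wellposed} shows that $\E H_{\tx}(t)$ is an affine functional of $(\bar q(t),\bar k(t))\in L^2(\Omega)$, with norm bounded uniformly in $t$. So \eqref{adj} is a backward SDE for $(\bar q,\bar k)$ whose driver is Lipschitz from $L^2(\Omega)$ to $L^2(\Omega)$. The usual contraction argument gives existence, uniqueness and the a priori estimate. If $\cc^m\to\cc$, the coefficients and terminal values converge by Lemmas \ref{comp} and \ref{wellposed}, with moments bounded uniformly in $t$. The same estimate and dominated convergence give convergence of $(\bar q^m,\bar k^m)$ in $L^2$. H\"older's inequality transfers these statements to $(q,k)$ in $L^{3/2}$.

(b) For smooth data, differentiate $J(\cc^\vartheta)$ and apply It\^o's formula to $\langle q^\vartheta,\partial_\vartheta x^\vartheta\rangle$, as in \cite{XZ}. In general, mollify both data and pass to the limit using (a) and Lemmas \ref{comp} and \ref{wellposed}.

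(c) Take $\cc'=\cc^\varepsilon$ in \eqref{increment} and divide by $\varepsilon$. For each $\vartheta$, the intermediate data converge to $\cc$. So the adjoint processes converge in $L^{3/2}$, and by Lemma \ref{comp} the difference quotients along the states converge in $L^3$. Dominated convergence in $\vartheta$ finishes the proof.
\end{proof}

\subsection{Necessary Conditions}

Given an admissible pair $(u_1,u_2)$ with state $x$, let $(q_i,k_i)$, $k_i=(k_{i1},k_{i2})$, solve \eqref{adj} for the data of Player $i$. For $v\in U_i$, let $H_i(t,v)$ and $\sigma(t,v)$ denote the Hamiltonian of Player $i$ and the diffusion coefficient, evaluated along these processes with $u_i(t)$ replaced by $v$. Put
\[
\Delta\sigma(t,v)=\sigma(t,v)-\sigma(t,u_i(t)),\qquad P_i(t)=k_{i2}(t)\big[\sigma_2^*(\sigma_2\sigma_2^*)^{-1}\big](t,u_i(t)).
\]

\begin{theorem}[Maximum Principle]\label{main}
Let (A1)--(A3) hold. Then \eqref{state} and \eqref{adj} are uniquely solvable for every admissible pair. Let $(u_1,u_2)$ be a Nash equilibrium point and let $i\in\{1,2\}$. For every $v\in U_i$, the following inequalities hold $dt\,d\PP$-a.e.
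\begin{itemize}
\item[(i)] Suppose that $U_i$ is convex, and that the conditions of (A1) and (A2) on the derivatives of $f,\sigma,l_i$ hold with $(\tx,v_i)$ in place of $\tx$. Then
\[
\E\big[H_{iv_i}(t,u_i(t))\,\big|\,\G^i_t\big]\,(v-u_i(t))\ge0 .
\]
\item[(ii)] Suppose that $\sigma$ does not depend on $v_i$. Then, for arbitrary $U_i$,
\[
\E\big[H_i(t,v)-H_i(t,u_i(t))\,\big|\,\G^i_t\big]\ge0 .
\]
\item[(iii)] Suppose that $\G^1_t,\G^2_t\subseteq\F^{w_1}_t$ and that all parts of the coefficients are $\F^{w_1}$-progressive ($\F^{w_1}_T$-measurable for terminal costs). Then, for arbitrary $U_i$,
\[
\E\Big[H_i(t,v)-H_i(t,u_i(t))+\tfrac12\tr\big(P_i(t)\Delta\sigma(t,v)\Delta\sigma(t,v)^*\big)\,\Big|\,\G^i_t\Big]\ge0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Solvability was proved in Lemmas \ref{wellposed} and \ref{adjoint}. Fix $v\in U_i$ and a $\G^i$-progressive set $S$ on which $u_i$ is bounded. Let $v_i(\cdot)$ equal $v$ on $S$ and $u_i$ elsewhere. Let $\cc$ be the data of Player $i$ at the equilibrium, and let $\cc'$ be the data after the deviation to $v_i$. Since $S$ is arbitrary, it suffices to prove each inequality after integration over $S$.

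(i) Let $\cc^\varepsilon$ be the data of the control $u_i+\varepsilon(v_i-u_i)$. As $v_i-u_i$ is bounded, Lemma \ref{adjoint}(c) applies. Since $J(\cc^\varepsilon)\ge J(\cc)$, we get $\E\int_0^TH_{iv_i}(v_i-u_i)\,dt\ge0$.

We prove (ii) and (iii) together, by the chattering method of relaxed control theory \cite{EKNJ}. Write $\Delta$ for the differences of the fields in $\cc'$ and $\cc$. For small $\varepsilon>0$ put
\[
\bar\sigma=\sigma+\varepsilon\Delta\sigma,\qquad\bar a=\bar\sigma_2\bar\sigma_2^*,\qquad Q=\Delta\sigma\Delta\sigma^*,\qquad B=\big(I+\varepsilon(1-\varepsilon)Q\bar a^{-1}\big)^{1/2},
\]
where the square root is given by its power series. Define $\cc^\varepsilon$ as $\cc+\varepsilon(\cc'-\cc)$, except that its diffusion is $\sigma^\varepsilon=(\bar\sigma_1,B\bar\sigma_2)$. This is a $C^\infty$ function of $(\varepsilon,\sigma,\sigma')$ on the relevant compact set. Hence $\cc^\varepsilon$ are data and $\cc^\varepsilon\to\cc$. Since $\bar aB^*=B\bar a$, we have $B\bar aB^*=\bar a+\varepsilon(1-\varepsilon)Q$, and so
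\begin{equation}\label{cov}
\sigma^\varepsilon\sigma^{\varepsilon*}=\bar\sigma\bar\sigma^*+\varepsilon(1-\varepsilon)Q=(1-\varepsilon)\sigma\sigma^*+\varepsilon\sigma'\sigma'^* .
\end{equation}
In case (ii), simply $\sigma^\varepsilon=\sigma$.

Let $\chi_N(t)$ be the indicator that the fractional part of $Nt$ is less than $\varepsilon$. The data $\cc_N=\cc+\chi_N(\cc'-\cc)$ come from an admissible control, so $J(\cc_N)\ge J(\cc)$. We claim that
\begin{equation}\label{chatter}
J(\cc_N)\to J(\cc^\varepsilon)\qquad(N\to\infty).
\end{equation}

Suppose first that $\cc,\cc'$ are smooth. Note that $\chi_N\to\varepsilon$ weakly. In case (ii) it follows that
\[
\sup_t\Big|\int_0^t(\chi_N-\varepsilon)\Delta f(\tau,x^\varepsilon,\E x^\varepsilon)\,d\tau\Big|\to0\quad\text{in }L^2(\Omega),
\]
and likewise for $\Delta l$. Gronwall's inequality gives convergence of the states, and \eqref{chatter} follows.

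In case (iii), the coefficients are functionals of $w_1$, and the laws of $(w_1,x_N)$ are tight with bounded moments. Take a convergent subsequence. The means converge uniformly. Since the law of $w_1$ is fixed, expectations converge for functionals of polynomial growth that are measurable in $w_1$ and continuous in $x$. For each $w_1$, integrals of the coefficients against $(\chi_N-\varepsilon)\,dt$ tend to zero uniformly on compact sets of paths. We may therefore pass to the limit in the cost and in the martingale problem.

In the limit, $w_1$ is a Brownian motion in the joint filtration, and $x-\int f^\varepsilon dt$ is a martingale. Its covariation with $w_1$ is $\int\bar\sigma_1dt$, and by \eqref{cov} its bracket is $\int\sigma^\varepsilon\sigma^{\varepsilon*}dt$. Subtracting $\int\bar\sigma_1dw_1$ leaves a martingale orthogonal to $w_1$, with bracket $\int B\bar aB^*dt$. On an extension of the space it equals $\int B\bar\sigma_2\,dw_2'$, where $(w_1,w_2')$ is a Brownian motion. So $x$ solves the Lipschitz mean-field equation with data $\cc^\varepsilon$. This determines the law of $(w_1,x)$ and proves \eqref{chatter}.

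For general data, let $\cc^m,\cc'^m$ be mollifications, and build $\cc_N^m$ and $\cc^{\varepsilon,m}$ from them. Pointwise,
\[
|\cc_N^m-\cc_N|\le|\cc^m-\cc|+|\cc'^m-\cc'| .
\]
By \eqref{increment} and Lemmas \ref{adjoint}(a) and \ref{comp}(a), $\sup_N|J(\cc_N^m)-J(\cc_N)|\to0$. Also $\cc^{\varepsilon,m}\to\cc^\varepsilon$ by the chain rule, so $J(\cc^{\varepsilon,m})\to J(\cc^\varepsilon)$. Thus \eqref{chatter} holds in general, and $J(\cc^\varepsilon)\ge J(\cc)$.

Now apply \eqref{deriv} with
\[
\dot f=\Delta f,\qquad\dot l=\Delta l,\qquad\dot\sigma_1=\Delta\sigma_1,\qquad\dot\sigma_2=\Delta\sigma_2+\tfrac12Q(\sigma_2\sigma_2^*)^{-1}\sigma_2 .
\]
Since $\langle k_{i2},Q(\sigma_2\sigma_2^*)^{-1}\sigma_2\rangle=\tr(P_iQ)$, we obtain
\[
\E\int_0^T\big[H_i(t,v_i(t))-H_i(t,u_i(t))+\tfrac12\tr(P_iQ)\big]dt\ge0 .
\]
This proves (iii), and also (ii), where $Q=0$.
\end{proof}

Part (i) is the conclusion of the maximum principle of \cite{XZ}. In part (iii) the matrix $P_i$ takes the place of Peng's second adjoint process. It is computed algebraically from the first adjoint process, which is why no second derivative is needed.

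\section{Examples}

The first example adds dry friction to a linear quadratic game. Local time enters the adjoint process, as it does in \cite{MT}.

\begin{example}
Let $n=d_1=d_2=1$ and $U_1=U_2=[-1,1]$, and let $\G^1,\G^2$ be arbitrary. With constant coefficients and $c_2\ne0$, consider
\begin{gather*}
dx=(ax+v_1+v_2-\kappa\sgn x)\,dt+c_1dw_1+c_2dw_2,\\
J_i=\tfrac12\E\Big[\int_0^Tv_i^2\,dt+e_ix(T)^2+\bar e_i(\E x(T))^2\Big].
\end{gather*}
Let $L$ be the semimartingale local time of $x$ at $0$, and let $\Pi$ be the projection onto $[-1,1]$. Every Nash equilibrium point satisfies
\[
u_i(t)=\Pi\Big(-\E\Big[\exp\Big(a(T-t)-\frac{2\kappa(L(T)-L(t))}{c_1^2+c_2^2}\Big)\big(e_ix(T)+\bar e_i\E x(T)\big)\,\Big|\,\G^i_t\Big]\Big).
\]
\end{example}

\begin{proof}
Assumptions (A1)--(A3) hold with $b=-\kappa\sgn x$. Let $b^m$ be mollifications of $b$. It\^o's formula for a primitive of $b^m$, together with Tanaka's formula, gives
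\[
\tfrac12(c_1^2+c_2^2)\int_0^tb^m_x(x^m)\,d\tau\to-\kappa L(t).
\]
Hence $\Phi(t)=\exp(at-2\kappa L(t)/(c_1^2+c_2^2))$ and $\Lambda=0$. By \eqref{adj}, $\Phi q_i$ is a martingale. The formula now follows from Theorem \ref{main}(i).
\end{proof}

\begin{example}
If $\delta=0$ is allowed in (A3), both the solvability of \eqref{state} and Theorem \ref{main}(ii) fail. The latter fails for every choice of the process $q_1$.
\end{example}

\begin{proof}
Take $n=d_2=1$, $d_1=0$, $\sigma=1$, $x_0=0$, $U_1=[-1,1]$, $U_2=\R$ and $\G^i_t=\F_t$. Put $y=x-w_2$.

First let $f=\mathbf 1_{\{x\le v_2\}}-\mathbf 1_{\{x>v_2\}}$ and $v_2=w_2$. A solution would satisfy $(y^2)'\le0$, so $y\equiv0$. But then $y'=1$, a contradiction.

Next let $f=v_1$ and $\varphi_i=0$, with
\[
l_1=\mathbf 1_{\{x\ne v_2\}}-\tfrac12v_1^2,\qquad l_2=\mathbf 1_{\{x\ne v_2\}} .
\]
The pair $(0,w_2)$ gives both players cost zero, and $J_2\ge0$ always. If Player 1 deviates, then $v_1=y'=0$ a.e.\ on $\{y=0\}$, so $l_1\ge0$ a.e. Thus $(0,w_2)$ is a Nash equilibrium point. Inequality (ii) with $v=\pm1$ would require both $q_1\ge\frac12$ and $-q_1\ge\frac12$.
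\end{proof}

\section{Concluding Remarks}

Under the nondegeneracy, boundedness and delay conditions (A1)--(A3), this paper adds the following to the existing theory.
\begin{itemize}
\item The maximum principle of \cite{XZ} holds in every dimension without differentiability in the state. The controls may enter both the discontinuous terms and the diffusion.
\item Convexity of the control domain is unnecessary if the player does not control the diffusion, or if no coefficient or control depends on $w_2$. One adjoint equation suffices in both cases.
\item Every positive delay is enough for well-posedness and for parts (i) and (ii) of Theorem \ref{main}. The theorem is false for zero delay.
\end{itemize}
We have not proved a verification theorem for measurable coefficients. We also leave open whether a condition of Peng's type holds when $w_2$ is observed with a delay shorter than the horizon.

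\begin{thebibliography}{99}
\bibitem{BDM} K. Bahlali, B. Djehiche and B. Mezerdi, On the stochastic maximum principle in optimal control of degenerate diffusions with Lipschitz coefficients, \emph{Appl. Math. Optim.} 56, 2007.
\bibitem{Ben} A. Bensoussan, Maximum principle and dynamic programming approaches of the optimal control of partially observed diffusions, \emph{Stochastics} 9, 1983.
\bibitem{BDL} R. Buckdahn, B. Djehiche and J. Li, A general stochastic maximum principle for SDEs of mean-field type, \emph{Appl. Math. Optim.} 64, 2011.
\bibitem{BLM} R. Buckdahn, J. Li and J. Ma, A stochastic maximum principle for general mean-field systems, \emph{Appl. Math. Optim.} 74, 2016.
\bibitem{CNW} G. Cui, T. Nie and G. Wang, Connection between MP and DPP for mean-field stochastic optimal control problems, arXiv:2610.18437, 2026.
\bibitem{Davie} A. M. Davie, Uniqueness of solutions of stochastic differential equations, \emph{Int. Math. Res. Not.}, 2007.
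\bibitem{DM} K. Du and Q. Meng, A revisit to $W^n_2$-theory of super-parabolic backward stochastic partial differential equations in $\R^d$, \emph{Stochastic Process. Appl.} 120, 2010.
\bibitem{DR} R. Duboscq and A. R\'eveillac, Stochastic regularization effects of semi-martingales on random functions, \emph{J. Math. Pures Appl.} 106, 2016.
\bibitem{EKNJ} N. El Karoui, D. Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \emph{Stochastics} 20, 1987.
\bibitem{KBMS} E. F. Kameh, A.-M. Bogso, O. Menoukeu-Pamen and F. Shu, Stochastic optimal control for jump diffusion models with singular drifts, arXiv:2605.06176, 2026.
\bibitem{Kun} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.
\bibitem{MT} O. Menoukeu-Pamen and L. Tangpi, Maximum principle for stochastic control of SDEs with measurable drifts, \emph{J. Optim. Theory Appl.} 197, 2023.
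\bibitem{Nash} J. Nash, Continuity of solutions of parabolic and elliptic equations, \emph{Amer. J. Math.} 80, 1958.
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28, 1990.
\bibitem{Roz} B. L. Rozovskii, \emph{Stochastic Evolution Systems}, Kluwer, 1990.
\bibitem{SS} J. B. Spille and W. Stannat, Peng's maximum principle for McKean--Vlasov stochastic differential equations with common noise, arXiv:2606.06193, 2026.
\bibitem{Ver} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, \emph{Math. USSR Sb.} 39, 1981.
\bibitem{XZ} H. Xiao and S. Zhang, Partial information differential games for mean-field SDEs, arXiv:1601.01992, 2016.
\bibitem{Zhao} G. Zhao, SDEs with random and irregular coefficients, \emph{Rev. Mat. Iberoam.} 38, 2022.
\bibitem{Zhou} X. Y. Zhou, On the necessary conditions of optimal controls for stochastic partial differential equations, \emph{SIAM J. Control Optim.} 31, 1993.
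\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR Sb.} 22, 1974.
\end{thebibliography}

\end{document}
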